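# SHARP THRESHOLDS FOR THE GENERIC NUMBER OF WORST-CASE SCENARIOS OF MULTI-OBJECTIVE LINEAR SEMI-INFINITE PROGRAMS UNDER BALL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust duality certifies each robust weakly efficient solution by a worst-case scenario that depends on the solution. We ask how many scenarios certify all of them. The model has $m\ge2$ linearly independent objectives, constraints indexed smoothly by a compact $q$-dimensional manifold without boundary, and ball uncertainty of positive radius below the radius of robust feasibility. For generic polynomial data, one scenario suffices if and only if $q\ge 2m-1$, and finitely many suffice if and only if $q>3(m-2)/2$. For $q\le 3(m-2)/2$, an open set of problems needs a continuum of scenarios. For $3(m-1)/2<q\le 2m-2$, two scenarios suffice generically, and so do $2m-q$ continuous ones. The number $2m-q$ is optimal for a suitable index manifold, and optimal within a factor of two for every index manifold.

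**Key words.** Robust duality, multi-objective optimization, linear semi-infinite programming, genericity, Borsuk–Ulam theorem

**AMS subject classifications.** 90C29, 90C31, 90C34, 55M20

## 1. Introduction

Consider the family of multi-objective programs

$$(P^u)\qquad \operatorname*{V-min}_{x\in\mathbb R^n}\ (c_1^\top x,\dots,c_m^\top x)\quad\text{s.t.}\quad v_t^\top x\ge w_t,\ \forall t\in T.$$

A *scenario* $u$ selects, for each $t\in T$, a vector $u_t=(v_t,w_t)$ in the ball

$$\mathcal U_t=a(t)+\alpha\mathbb B_{n+1}$$

around the nominal data $a(t)$. The robust counterpart $(RP)$ imposes the constraints of all scenarios. Its feasible set is denoted by $X$ and its set of weakly efficient solutions by $X_{wE}$.

With one objective and a constraint qualification, a single worst-case scenario certifies every robust solution. This is the principle "primal worst equals dual best" of Beck and Ben-Tal [2], extended to linear semi-infinite programs in [7]. Goberna, Jeyakumar, Li and Vicente-Pérez [8, Theorems 3.3 and 4.2] proved a multi-objective version: for each $x\in X_{wE}$ there is a scenario whose dual problem attains the objective vector of $x$. Here the scenario depends on $x$, as it does in the subsequent work [9] on finite $T$. Finite scenario lists are generated algorithmically in [5], for biobjective problems with uncertain objectives. We know of no earlier result on the number of scenarios needed in the semi-infinite model.

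To see how far the theorems of [8] can be made uniform in $x$, we ask three questions.

I. (*One scenario*) When can the same scenario be used for all of $X_{wE}$?

II. (*Finitely many scenarios*) When does a finite list suffice?

III. (*Continuous scenarios*) How long must the list be if $u_t$ is to depend continuously on $t$?

Throughout, $n\ge m\ge2$, the vectors $c_1,\dots,c_m$ are fixed and linearly independent, and $\alpha>0$ is fixed. The index set $T$ is a nonempty compact smooth manifold of dimension $q$ without boundary. The data $a$ are smooth, and their radius of robust feasibility exceeds $\alpha$.

Write $N(a)$ for the least number of scenarios needed, and $N_c(a)$ for the least number of continuous ones. The table lists our results. The upper bounds hold for generic polynomial data, and the lower bounds hold on nonempty $C^2$-open sets of data.

| Dimension of $T$ | Generic upper bound | Lower bound on an open set |
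|---|---|---|
| $q\ge 2m-1$ | $N\le N_c\le1$ | |
| $\frac32(m-1)<q\le 2m-2$ | $N\le 2$ and $N_c\le 2m-q$ | $N\ge2$ and $N_c\ge\lfloor\frac{2m-q}{2}\rfloor+1$; for some $T$, $N_c\ge 2m-q$ |
| $\frac32(m-2)<q\le\frac32(m-1)$ | $N<\infty$ | $N\ge2$ |
| $q\le\frac32(m-2)$ | | $N=2^{\aleph_0}$ |

So the thresholds in Questions I and II are exact for every $T$, and no bound depends on $n$. The third row contains at most two values of $q$. For these we do not determine the value of $N$, or whether $N_c$ is generically finite.

Several ideas are borrowed. Generic dimension counts are well established in semi-infinite and semialgebraic optimization [4, 13, 15]. They usually describe one point at a time, whereas we need to know which solutions share an active index. The conditions $q>2(m-1)$ and $2q>3(m-1)$ are the general-position conditions that exclude double and triple points of maps from dimension $m-1$ to dimension $q$. Both they and the involution exchanging double points are familiar from embedding theory [11]. Our covering argument adapts the colouring of free involutions [1], and our examples are modelled on Thom's corank singularities [16].

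Section 2 reduces the questions to a colouring problem. Section 3 proves the upper bounds and Section 4 the lower bounds. Standard facts are collected in the appendix.

## 2. Certifying scenarios

We begin with notation. The Euclidean unit ball and sphere of $\mathbb R^{n+1}$ are $\mathbb B_{n+1}$ and $\mathbb S^n$. The unit simplex of $\mathbb R^m$ is $\Delta^m_+$, and $\mathbb R^{(T)}_+$ is the cone of finitely supported nonnegative functions on $T$. Put

$$c_\lambda=\sum_i\lambda_ic_i,\qquad \zeta(x)=\frac{(x,-1)}{\|(x,-1)\|},\qquad F=\operatorname{span}\{c_1,\dots,c_m\}\times\mathbb R.$$

Let $\Pi$ and $\pi$ be the orthogonal projections of $\mathbb R^{n+1}$ onto $F$ and $F^\perp$. Note that $\dim F^\perp=n-m$.

A point $x$ belongs to $X$ exactly when $a(t)^\top\zeta(x)\ge\alpha$ for all $t$. For $\zeta\in\mathbb S^n$, the set of *active indices* is

$$A_a(\zeta)=\{t\in T:a(t)^\top\zeta=\alpha\}.$$

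We call $a\in C^\infty(T,\mathbb R^{n+1})$ *admissible* if $\alpha<\sup_x\min_t a(t)^\top\zeta(x)$. By [8, Remark 2.4], this says that $\alpha$ is below the radius of robust feasibility. It is an open condition on $a$.

**Definition 2.1. [Certifying scenarios]** *A scenario $u$ certifies $x\in X$ if there are $\lambda\in\Delta^m_+$ and $y\in\mathbb R^{(T)}_+$ such that*

$$\sum_{t\in T}y_tu_t=(c_\lambda,\ c_\lambda^\top x).\tag{2.1}$$

*For admissible $a$, let $N(a)$ be the least cardinality of a family of scenarios such that each $x\in X_{wE}$ is certified by some member. Define $N_c(a)$ in the same way with continuous scenarios.*

Condition (2.1) is the optimality system (3.4) of [8]. In the notation used there, take $y=\sum_i\bar\lambda_i\bar y^i$ in one direction, and $\bar y^i=y$, $\bar r_i=c_i^\top x-\sum_ty_tw_t$ in the other.

For admissible data, $\bigcup_t\mathcal U_t$ is compact and Slater's condition holds. Hence the Farkas–Minkowski qualification holds [10, Theorem 5.3]. By [8, Theorem 3.3], a point of $X$ then lies in $X_{wE}$ if and only if some scenario certifies it.

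The same theorem, applied to the singletons $\{u_t\}$, shows that a continuous $u$ certifies $x\in X$ exactly when $x$ is weakly efficient for $(P^u)$. So $N_c(a)$ is the least number of continuous scenario problems whose weakly efficient sets cover $X_{wE}$.

**Proposition 2.2.** *Let $a$ be admissible, $x\in X_{wE}$ and $\zeta=\zeta(x)$. If (2.1) holds, then $y\ne0$, and every $t$ with $y_t>0$ satisfies $t\in A_a(\zeta)$ and $u_t=a(t)-\alpha\zeta$. Conversely, every scenario with $u_t=a(t)-\alpha\zeta$ on $A_a(\zeta)$ certifies $x$.*

*Proof.* We have $y\ne0$ because $c_\lambda\ne0$. Multiplying (2.1) by $\zeta$ gives $\sum_t y_tu_t^\top\zeta=0$. On the other hand, $u_t^\top\zeta\ge a(t)^\top\zeta-\alpha\ge0$, and the first inequality is strict unless $u_t=a(t)-\alpha\zeta$. This proves the first assertion. For the converse, take any certificate of $x$. Its scenario agrees with the given one on the support of $y$. □

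We compactify the solution set by putting

$$P_a=\Big\{\zeta\in\mathbb S^n:\ \min_{t}a(t)^\top\zeta=\alpha,\quad \alpha\pi\zeta\in\operatorname{conv}\{\pi a(t):t\in A_a(\zeta)\}\Big\}.$$

This set is defined for all $a$, and it is compact by Carathéodory's theorem. For admissible $a$ it contains $\zeta(X_{wE})$, as one sees by applying $\pi$ to (2.1) and using Proposition 2.2.

Two distinct points of $P_a$ *clash* if they have a common active index.

**Lemma 2.3.** *Let $a$ be admissible, and let $Q\subset P_a$ contain no clashing pair. Then one scenario certifies every $x\in X_{wE}$ with $\zeta(x)\in Q$. If $Q$ is closed, this scenario can be chosen continuous.*

*Proof.* Each index $t$ in $T_Q=\bigcup_{\zeta\in Q}A_a(\zeta)$ is active at exactly one $z(t)\in Q$. Extend $z$ to a map $T\to\mathbb B_{n+1}$, put $u_t=a(t)-\alpha z(t)$, and apply Proposition 2.2.

If $Q$ is closed, the graph of $z$ over $T_Q$ is compact. Hence $T_Q$ is compact and $z$ is continuous on it. Tietze's theorem, followed by projection onto the ball, gives a continuous extension. □

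The next lemma expresses the strict convexity of the robust Pareto front. Subspaces are identified with their orthogonal projectors, and we write $E(\zeta_1,\zeta_2)=\operatorname{span}\{\Pi\zeta_1,\Pi\zeta_2\}$.

**Lemma 2.4.**

(i) *If $\zeta_1,\zeta_2\in P_a$ are distinct, then $\dim E(\zeta_1,\zeta_2)=2$.*

(ii) *Let $\zeta_1^k\ne\zeta_2^k$ be points of $P_a$ with $\zeta_i^k\to\zeta_i$ and $E(\zeta_1^k,\zeta_2^k)\to E$, where $\zeta_1=\zeta_2$ is allowed. If $\zeta\in P_a$ and $\Pi\zeta\in E$, then $\zeta\in\{\zeta_1,\zeta_2\}$.*

*Proof.* For each $\zeta\in P_a$ choose $h\in\operatorname{conv}a(A_a(\zeta))$ such that $g_\zeta:=h-\alpha\zeta$ lies in $F$. These vectors are uniformly bounded and satisfy

$$g_\zeta^\top\Pi\zeta=0,\qquad g_\zeta^\top\Pi\zeta'\ge\alpha-\alpha\zeta^\top\zeta'=\tfrac\alpha2\|\zeta-\zeta'\|^2\quad(\zeta'\in P_a).\tag{2.2}$$

Applying $g_{\zeta_1}$ and $g_{\zeta_2}$ to a linear relation between $\Pi\zeta_1$ and $\Pi\zeta_2$ proves (i).

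For (ii), suppose that $\zeta\notin\{\zeta_1,\zeta_2\}$. Choose $z_k=s_k\Pi\zeta_1^k+r_k\Pi\zeta_2^k$ converging to $\Pi\zeta$. By (2.2), for large $k$,

$$r_k\,g_{\zeta_1^k}^\top\Pi\zeta_2^k=g_{\zeta_1^k}^\top z_k\ge\tfrac\alpha2\|\zeta_1-\zeta\|^2-o(1)>0.$$

Thus $r_k>0$, and likewise $s_k>0$. Now $g_\zeta^\top z_k\to0$, while both numbers $g_\zeta^\top\Pi\zeta_i^k$ have positive limits. Hence $s_k,r_k\to0$, and so $\Pi\zeta=0$. This contradicts (i) for the pair $\zeta,\zeta_1$. □

## 3. Generic upper bounds

In this section we bound the dimensions of the sets of clashing pairs and triples, and then colour $P_a$.

By Lemma A.1(iii), we may realize $T$ as a smooth semialgebraic submanifold of a Euclidean space. Fix any such realization. Let $W$ be the space of polynomials of degree at most $D$ on that space, and let $V=W^{n+1}$.

A property holds *generically* if, for every $D\ge 2n+3$, it holds for all admissible $a\in V$ outside a semialgebraic set of dimension less than $\dim V$. By Weierstrass approximation, a generic property holds on a $C^2$-dense subset of the admissible data. We set $\dim\emptyset=-\infty$, so a negative bound on a dimension means emptiness.

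### 3.1. A dimension count

The argument rests on the following observation. Whether $\zeta\in P_a$, and which indices are active at $\zeta$, depend only on the functions $\pi a$ and $a^\top\zeta$. Therefore, for every scalar function $\varphi$,

$$\nu\in F,\ \nu^\top\zeta=0\quad\Longrightarrow\quad A_{a+\varphi\nu}(\zeta)=A_a(\zeta)\ \text{ and }\ \big(\zeta\in P_{a+\varphi\nu}\Leftrightarrow\zeta\in P_a\big).\tag{3.1}$$

Let $\mathcal Z$ be a semialgebraic set. Suppose that each $z\in\mathcal Z$ carries an index $t(z)\in T$ and a subspace $E(z)\subset F$, both semialgebraic in $z$. We call a semialgebraic set $Y\subset V\times\mathcal Z$ *invariant* if

$$(a,z)\in Y,\quad \varphi\in W,\quad \nu\in F\cap E(z)^\perp\quad\Longrightarrow\quad(a+\varphi\nu,z)\in Y.$$

For such a set, define

$$Y^+=\{(a,z,\zeta,s):\ (a,z)\in Y,\ \zeta\in P_a,\ \Pi\zeta\notin E(z),\ t(z)\in A_a(\zeta),\ s\in A_a(\zeta)^m\}.$$

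**Lemma 3.1.** *If $Y$ is invariant, then $\dim Y^+\le\dim Y+m-1-q$.*

*Proof.* By Lemma A.1(ii), it suffices to compare the fibres over a fixed $z$. If $\Pi\zeta\notin E(z)$, then $\nu^\top\zeta\neq0$ for some $\nu$ in a fixed basis of $F\cap E(z)^\perp$. We treat each such $\nu$ separately.

Write $V=V'\oplus W\nu$, where $V'=\{a:\nu^\top a=0\}$. By invariance, the fibre of $Y$ is $Y'+W\nu$ for some $Y'\subset V'$, and it has dimension $\dim Y'+\dim W$. Fix $a'\in Y'$ and put $a=a'+\varphi\nu$. It remains to show that the triples $(\varphi,\zeta,s)$ with $(a,z,\zeta,s)\in Y^+$ and $\nu^\top\zeta\ne0$ form a set of dimension at most $\dim W+m-1-q$.

By Carathéodory's theorem, $\alpha\pi\zeta$ is a convex combination of at most $n-m+1$ vectors $\pi a(t)$ with $t$ active. List these indices, $t(z)$ and the entries of $s$ without repetition, as $t_1=t(z),t_2,\dots,t_k$. Then $k\le n+2$. Active indices minimize $a^\top\zeta$, and $T$ has no boundary. So, for some $y\in\mathbb R^k$,

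$$\|\zeta\|^2=1,\qquad \sum_jy_j=1,\qquad\sum_jy_j\pi a'(t_j)=\alpha\pi\zeta,\tag{3.2}$$

$$a(t_j)^\top\zeta=\alpha,\qquad Da(t_j)^\top\zeta=0\qquad(j=1,\dots,k).\tag{3.3}$$

Regard these as equations in $(\varphi,\zeta,y,t_2,\dots,t_k)$, on the open set where $\nu^\top\zeta\ne0$ and the indices are distinct. We claim that their derivative is onto.

Polynomials of degree $2k-1\le D$ interpolate arbitrary values and first derivatives at $k$ distinct points: use affine multiples of $\prod_{l\neq j}\|t-t_l\|^2$. Since $\nu^\top\zeta\neq0$, varying $\varphi$ therefore changes the left sides of (3.3) arbitrarily, and it does not affect (3.2). In (3.2), varying $y$ controls the second equation. Varying $\zeta$ controls the first and third, because $\zeta\notin F^\perp$. This proves the claim.

The solution set is thus a semialgebraic manifold of dimension

$$\big[\dim W+(n+1)+k+(k-1)q\big]-\big[2+(n-m)+k(1+q)\big]=\dim W+m-1-q.$$

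The triples $(\varphi,\zeta,s)$ are covered by finitely many semialgebraic images of such sets. □

To allow for clashing pairs that merge in the limit, let $Z$ be the closure of

$$\{(a,\zeta_1,\zeta_2,E(\zeta_1,\zeta_2)):\ a\in V,\ \zeta_1\text{ and }\zeta_2\text{ clash in }P_a\}.$$

Let $\Theta_a$ be the set of $(\zeta_1,\zeta_2,E,\zeta_3)$ such that $(a,\zeta_1,\zeta_2,E)\in Z$, the points $\zeta_1$ and $\zeta_3$ clash in $P_a$, and $\Pi\zeta_3\notin E$.

**Proposition 3.2.** *The following hold generically.*

(i) *$A_a(\zeta)$ is finite for every $\zeta\in P_a$ that clashes with some point.*

(ii) *The set of clashing pairs has dimension at most $2m-2-q$.*

(iii) $\dim\Theta_a\le 3m-3-2q$.

*Proof.* Apply Lemma 3.1 to $V\times T$, with index $t$ and subspace $\{0\}$. The resulting set $Y_1$ of tuples $(a,t,\zeta,s)$ has dimension at most $\dim V+m-1$. By Lemma A.1(ii), its fibre over a generic $a$ has dimension at most $m-1$. If $\zeta$ clashes with some point, then $\Pi\zeta\ne0$ by Lemma 2.4(i), so this fibre contains a copy of $A_a(\zeta)^m$. This proves (i).

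By (3.1), $Y_1$ is invariant for the index $t$ and the subspace $\operatorname{span}\{\Pi\zeta\}$. By Lemma 2.4(i), every clashing pair occurs in $Y_1^+$. Hence

$$\dim Z\le\dim Y_1^+\le\dim V+2m-2-q,$$

which gives (ii).

Finally, consider

$$Y=\{(a,\zeta_1,\zeta_2,E,t)\in Z\times T:\ A_a(\zeta_1)\text{ is finite},\ t\in A_a(\zeta_1)\}.$$

Then $\dim Y\le\dim Z$. We check that $Y$ is invariant for the index $t$ and the subspace $E$. Let $\nu\in F\cap E^\perp$. Write $(a,\zeta_1,\zeta_2,E)$ as a limit of tuples $(a_k,\zeta_1^k,\zeta_2^k,E_k)$ given by clashing pairs, and let $\nu_k$ be the projection of $\nu$ onto $F\cap E_k^\perp$. By (3.1), the points $\zeta_1^k,\zeta_2^k$ still clash for $a_k+\varphi\nu_k$. Since $\nu_k\to\nu$, we get $(a+\varphi\nu,\zeta_1,\zeta_2,E)\in Z$. Moreover $\Pi\zeta_1\in E$, so the active set of $\zeta_1$ is unchanged.

Lemma 3.1 now gives $\dim Y^+\le\dim V+3m-3-2q$. When (i) holds, $\Theta_a$ lies in a projection of the fibre of $Y^+$ over $a$. This proves (iii). □

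### 3.2. Uniform robust duality

**Theorem 3.3. [Generic number of scenarios]** *The following hold generically.*

(i) *If $q\ge2m-1$, then $N_c(a)\le1$.*

(ii) *If $3(m-1)/2<q\le 2m-2$, then $N(a)\le2$ and $N_c(a)\le2m-q$.*

(iii) *If $q>3(m-2)/2$, then $N(a)$ is finite.*

*Proof.* Let $a$ satisfy Proposition 3.2. By Lemma 2.3, it suffices to cover $P_a$ by the stated number of sets without clashing pairs. For the bounds on $N_c$, these sets must be closed.

(i) There are no clashing pairs, so $P_a$ itself will do.

(ii) Here $\Theta_a=\emptyset$. We first show:

$(*)$ If clashing pairs $(\zeta_1^k,\zeta_2^k)$ converge to $(\zeta_1,\zeta_2)$, and $\zeta_3$ clashes with $\zeta_1$, then $\zeta_3=\zeta_2$.

Indeed, along a subsequence $E(\zeta_1^k,\zeta_2^k)\to E$, and then $(a,\zeta_1,\zeta_2,E)\in Z$. Emptiness of $\Theta_a$ forces $\Pi\zeta_3\in E$. Since $\zeta_3\ne\zeta_1$, Lemma 2.4(ii) gives $(*)$.

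Let $C$ be the set of points that clash with some point. We may assume $C\neq\emptyset$. Applied to constant sequences, $(*)$ shows that each $\zeta\in C$ has a unique partner $\iota\zeta$. Together with compactness of $P_a$, it also shows that the involution $\iota:C\to C$ is continuous. Put the lexicographically larger point of each pair in one set, and all other points of $P_a$ in another. This gives $N(a)\le2$.

Now let $e=2m-2-q$. The clashing pairs form a set of dimension at most $e$. For each pair, the linear maps $\mathbb R^{n+1}\to\mathbb R^{e+1}$ that vanish on $\zeta-\iota\zeta$ form a subspace of codimension $e+1$. By Lemma A.1(ii), some linear map $(l_1,\dots,l_{e+1})$ vanishes on none of these differences. Put $l_0=-(l_1+\dots+l_{e+1})$ and

$$C_j=\Big\{\zeta\in C:\ l_j(\zeta-\iota\zeta)=\max_{0\le i\le e+1}l_i(\zeta-\iota\zeta)\Big\},\qquad j=0,\dots,e+1.$$

These sets are closed in $C$ and cover $C$. The maximum is positive, and $\zeta-\iota\zeta$ changes sign under $\iota$. Hence no $C_j$ contains a clashing pair.

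For each nonempty $C_j$, let

$$Q_j=\{\zeta\in P_a:\operatorname{dist}(\zeta,C_j)=\operatorname{dist}(\zeta,C)\}.$$

The sets $Q_j$ are closed, cover $P_a$, and satisfy $Q_j\cap C=C_j$. So they contain no clashing pair, and there are at most $e+2=2m-q$ of them.

(iii) Here $\dim\Theta_a\le2$. Suppose that some index is active at infinitely many points of $P_a$. These points form a semialgebraic set of positive dimension, so their triples $(\zeta_1,\zeta_2,\zeta_3)$ of distinct points form a set of dimension at least $3$. By Lemma 2.4(ii) with constant sequences, each triple gives an element $(\zeta_1,\zeta_2,E(\zeta_1,\zeta_2),\zeta_3)$ of $\Theta_a$. This is a contradiction.

With Proposition 3.2(i), it follows that each point clashes with only finitely many others. By Lemma A.1(ii), their number is bounded by some $M$. Greedy colouring along a well-ordering of $P_a$ uses at most $M+1$ colours. □

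**Remark 3.4.** The converse part of Proposition 2.2 keeps the multipliers $(\lambda,y)$. Hence the same lists of scenarios serve in the optimality and duality theorems for properly efficient solutions [8, Theorems 3.6 and 4.5].

## 4. Stable lower bounds

A property holds *stably* if it holds on a nonempty $C^2$-open set of admissible data. The negation of a stable property is not generic.

### 4.1. Solutions that share their only active index

Call $t$ the *nondegenerate minimizer* of a function on $T$ if it is the unique global minimizer and the Hessian at $t$ is positive definite. Let

$$F_+=\Big\{\sum_i\lambda_ic_i:\lambda_i>0\text{ for all }i\Big\}\times\mathbb R,$$

an open subset of $F$. We call $(\zeta,t)$ a *simple pair* for $a$ if

(S1) $\|\zeta\|=1$, $\ a(t)^\top\zeta=\alpha$, $\ \pi a(t)=\alpha\pi\zeta$ and $Da(t)^\top\zeta=0$;

(S2) $\zeta_{n+1}<0$, $\ a(t)-\alpha\zeta\in F_+$, and $t$ is the nondegenerate minimizer of $a^\top\zeta$.

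By Lemma A.3, condition (S2) persists among solutions of (S1) under small changes of $\zeta$ and $t$ and $C^2$-small changes of $a$.

**Lemma 4.1.** *If $(\zeta,t)$ is a simple pair, then $a$ is admissible and $\zeta=\zeta(x)$ for a properly efficient solution $x$ of $(RP)$. Every scenario that certifies $x$ has $u_t=a(t)-\alpha\zeta$.*

*Proof.* We have $\zeta=\zeta(x)$ for some $x\in X$, and $A_a(\zeta)=\{t\}$. The vector $g=a(t)-\alpha\zeta\in\mathcal U_t$ is orthogonal to $\zeta$. So $g=(c,c^\top x)$, where $c$ is a strictly positive combination of the $c_i$. The constraint given by $g$ shows that $x$ minimizes $c^\top x$ over $X$. Hence $x$ is properly efficient.

Moving $\zeta$ along $\mathbb S^n$ in the direction $g$ increases $a(t)^\top\zeta$ at the rate $\|g\|^2>0$. As $t$ is the only active index and $T$ is compact, a short move makes the minimum of $a^\top\zeta$ exceed $\alpha$. Thus $a$ is admissible. The last assertion follows from Proposition 2.2. □

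We shall obtain simple pairs from models that do not involve $n$, $\alpha$ or the objectives. For a smooth map $b:T\to\mathbb R^{m+1}$ and $x\in\mathbb R^m$, write $f_x(t)=b(t)^\top(x,-1)$. A *model of order $r\in\{2,3\}$* consists of such a map and a nonempty compact set $K$ of tuples $(t,x_1,\dots,x_r)$ with the following properties.

(M1) In each tuple the $x_i$ are distinct. All points that occur lie on one sphere $S\subset\mathbb R^m$, and they do not cover $S$.

(M2) In each tuple, $t$ is the nondegenerate minimizer of every $f_{x_i}$. We denote the Hessians at $t$ by $H_i$.

(M3) If $\theta_1,\dots,\theta_r\in\ker Db(t)$ and $\sum_iH_i\theta_i=0$, then all $\theta_i=0$.

**Proposition 4.2.** *Given a model of order $r$, the following holds stably. There is a continuous map $\kappa\mapsto(t(\kappa),\zeta_1(\kappa),\dots,\zeta_r(\kappa))$ on $K$ such that the $\zeta_i(\kappa)$ are distinct and each $(\zeta_i(\kappa),t(\kappa))$ is a simple pair. If $r=2$ and $K$ is invariant under exchanging the last two entries, the map commutes with this exchange.*

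*Proof.* *Step 1: placing the model.* Put $\zeta^*=(0_n,-1)$ and $a^*=(\sum_ic_i,0)+\alpha\zeta^*$. Since $\|a^*\|>\alpha$, the set

$$S^*=\{\zeta\in F:\|\zeta\|=1,\ a^{*\top}\zeta=\alpha\}$$

is an $(m-1)$-sphere in an affine hyperplane of $F$ that misses the origin. It contains $\zeta^*$. On a neighbourhood $\Omega$ of $\zeta^*$ in $S^*$ we have $\zeta_{n+1}<0$ and $a^*-\alpha\zeta\in F_+$.

Remove one point from such a sphere. By stereographic projection, there are linear coordinates in which the rays through the remaining points are those spanned by $(1,s,\|s\|^2)$, $s\in\mathbb R^{m-1}$. Choose such coordinates for $S\times\{-1\}$, removing a point that does not occur in $K$. Choose them also for $S^*$, with $\zeta^*$ at $s=0$.

For $\varepsilon>0$, the rule $(1,s,\|s\|^2)\mapsto(1,\varepsilon s,\varepsilon^2\|s\|^2)$ defines a linear isomorphism $M:\mathbb R^{m+1}\to F$. As $K$ is compact, we can fix $\varepsilon$ so small that all points

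$$\zeta_i=M(x_i,-1)/\|M(x_i,-1)\|$$

lie in $\Omega$. We identify $K$ with the resulting set of tuples $(t,\zeta_1,\dots,\zeta_r)$. Put $b^0=M^{-\top}b:T\to F$. Then $b^{0\top}\zeta_i$ is a positive multiple of $f_{x_i}$, so (M2) and (M3) carry over to $b^0$.

*Step 2: regularity.* For $\delta\in\mathbb R$ and $b'\in C^\infty(T,\mathbb R^{n+1})$, consider the following equations on $T\times(\mathbb R^{n+1})^r$, for $i=1,\dots,r$:

$$\|\zeta_i\|^2=1,\quad (a^*+\delta b'(t))^\top\zeta_i=\alpha,\quad\alpha\pi\zeta_i=\delta\pi b'(t),\quad Db'(t)^\top\zeta_i=0.\tag{4.1}$$

For $(\delta,b')=(0,b^0)$, every point of $K$ is a solution. We claim that the derivative in $(t,\zeta_1,\dots,\zeta_r)$ is onto at these points.

Let $(\beta_i,\eta_i,p_i,\theta_i)_{i\le r}$ annihilate its range, where $p_i\in F^\perp$ and $\theta_i$ is tangent to $T$ at $t$. Then

$$2\beta_i\zeta_i+\eta_ia^*+\alpha p_i+Db^0(t)\theta_i=0\quad(i=1,\dots,r),\qquad\sum_iH_i\theta_i=0.$$

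Applying $\pi$ gives $p_i=0$. Multiplying by $\zeta_i$, and by $\zeta_j$ with $j\ne i$, gives

$$2\beta_i+\alpha\eta_i=0,\qquad 2\beta_i\zeta_i^\top\zeta_j+\alpha\eta_i=0.$$

Since $\zeta_i^\top\zeta_j<1$, we get $\beta_i=\eta_i=0$. Hence $\theta_i\in\ker Db^0(t)$, and (M3) proves the claim.

*Step 3: perturbation.* Give $T\times(\mathbb R^{n+1})^r$ a product Riemannian metric that is Euclidean on the last $r$ factors. For $\kappa\in K$, seek a solution of (4.1) of the form $\exp_\kappa(w)$, with $w$ orthogonal to the kernel of the derivative in Step 2.

The implicit function theorem applies, uniformly on the compact set $K$. For $(\delta,b')$ near $(0,b^0)$ in $\mathbb R\times C^2$, it gives a unique small $w$. This $w$ is continuous in $\kappa$, and it tends to zero uniformly as $(\delta,b')\to(0,b^0)$. Exchanging $\zeta_1$ and $\zeta_2$ is an isometry that permutes the equations, so uniqueness gives the asserted symmetry.

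Fix a small $\delta>0$, and let $b'$ range over a small $C^2$-open ball around $b^0$. The data $a=a^*+\delta b'$ form a $C^2$-open set. For these data, (4.1) is (S1). The function $a^\top\zeta_i$ differs from $\delta b'^\top\zeta_i$ by a constant, so (S2) follows from the choice of $\Omega$ and Lemma A.3. The $\zeta_i$ remain distinct, and $a$ is admissible by Lemma 4.1. □

### 4.2. Construction of the examples

All our models come from one construction. Let $\Sigma\subset\mathbb R^m$ be a compact submanifold without boundary, and let $L$ and $R$ be mutually orthogonal subbundles of its normal bundle. Let $J$ be a Euclidean vector bundle over $\Sigma$, and let $B:J\times_\Sigma R\to L$ be smooth and fibrewise bilinear. Points of $R\oplus J$ are written $(\sigma,y,z)$, and we put $t_\sigma=(\sigma,0,0)$.

**Lemma 4.3.** *Suppose that the total space of $R\oplus J$ is identified with an open subset of $T$. Then there is a smooth $b:T\to\mathbb R^{m+1}$ such that, for all $\sigma\in\Sigma$ and all sufficiently short $\ell\in L_\sigma$:*

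(i) *$t_\sigma$ is the nondegenerate minimizer of $f_{\sigma+\ell}$;*

(ii) *$\ker Db(t_\sigma)\subset J_\sigma$;*

(iii) *for $\theta\in J_\sigma$ and $(y,z)\in R_\sigma\oplus J_\sigma$, the Hessian $H$ of $f_{\sigma+\ell}$ at $t_\sigma$ satisfies*

$$H(\theta,(y,z))=\langle\theta,z\rangle-\ell^\top B(\theta,y).\tag{4.2}$$

*Proof.* Choose $r_0>0$ such that $(\sigma,y)\mapsto\sigma+y$ is injective for $\|y\|<r_0$. Take a smooth $\chi:T\to[0,1]$ that equals $1$ near the zero section and has compact support in $\{\|y\|<r_0\}\subset R\oplus J$. Define on $T$

$$p=\chi\cdot\big(\sigma+y+B(z,y)\big),\qquad \psi=\tfrac12\chi\|z\|^2+1-\chi,\qquad b=\big(-p,\ -\tfrac12\|p\|^2-\psi\big).$$

Then

$$f_x+\tfrac12\|x\|^2=\tfrac12\|x-p\|^2+\psi.$$

For $x=\sigma_0\in\Sigma$, the right side is nonnegative. It vanishes only when $\chi=1$, $z=0$ and $\sigma+y=\sigma_0$, that is, at $t_{\sigma_0}$. Its Hessian there is the positive definite form $\|\dot\sigma+\dot y\|^2+\|\dot z\|^2$.

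The derivative $Dp(t_\sigma)$ has kernel $J_\sigma$, which gives (ii). Its range is orthogonal to $L_\sigma$, so $t_\sigma$ is a critical point of $f_{\sigma+\ell}$. Lemma A.3 now gives (i).

On the fibre over $\sigma$, the quadratic part of $f_{\sigma+\ell}$ is $\frac12\|y\|^2+\frac12\|z\|^2-\ell^\top B(z,y)$. This gives (iii). □

**Theorem 4.4. [A continuum of scenarios]** *If $q\le3(m-2)/2$, then for every $T$, stably, $N(a)=2^{\aleph_0}$.*

*Proof.* Put $j=\max\{0,q-m+2\}$. The hypothesis gives $2j\le q-j\le m-2$. Let $\Sigma=\{0\}$, let $R=\mathbb R^{q-j}$ and $L=\mathbb R^2$ be orthogonal subspaces of $\mathbb R^m$, and let $J=\mathbb R^j$. Put

$$B(z,y)=(z^\top y',\ z^\top y''),$$

where $y'$ and $y''$ are disjoint blocks of $j$ coordinates of $y$. Since $R\oplus J=\mathbb R^q$, Lemma 4.3 applies in a chart of $T$.

Choose distinct points $\ell_1,\ell_2,\ell_3$ on a small circle about the origin in $L$, and let $K=\{(t_0,\ell_1,\ell_2,\ell_3)\}$. Then (M1) and (M2) hold. If $\theta_i\in J$ and $\sum_iH_i\theta_i=0$, then (4.2) gives $\sum_i\theta_i=0$ and $\sum_i\ell_i\theta_i^\top=0$. The $\ell_i$ are affinely independent, so all $\theta_i=0$. Thus (M3) holds.

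By Proposition 4.2, stably there are simple pairs $(\zeta_1,t),(\zeta_2,t),(\zeta_3,t)$ with distinct $\zeta_i$. The affine plane through these three points meets $\mathbb S^n$ in a circle. Apart from $\|\zeta\|=1$, the equations in (S1) are affine in $\zeta$, so (S1) holds on the whole circle. Condition (S2) holds on an arc around $\zeta_1$.

By Lemma 4.1, each point $\zeta$ of this arc gives a solution whose certificate forces $u_t=a(t)-\alpha\zeta$. No scenario certifies two of these solutions, so $N(a)\ge2^{\aleph_0}$. The reverse inequality holds because $X_{wE}\subset\mathbb R^n$. □

In the next theorem the clashing pairs form a sphere, on which exchanging the two solutions is the antipodal map.

**Theorem 4.5. [Borsuk–Ulam lower bounds]** *Let $q\le2m-2$.*

(i) *For every $T$, stably, $N(a)\ge2$.*

(ii) *If $q>3(m-1)/2$, then for every $T$, stably, $N_c(a)\ge\lfloor(2m-q)/2\rfloor+1$.*

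(iii) *If $q>3(m-1)/2$, there is a compact connected $q$-manifold $T$ without boundary for which, stably, $N_c(a)\ge2m-q$.*

*Proof.* If $q\le m-2$, only (i) applies, and it follows from Theorem 4.4. Assume that $q\ge m-1$, and put $e=2m-2-q$. Let $k$ be an integer with

$$0\le k\le e,\qquad 2k+1\le m-1.\tag{4.3}$$

By Lemma A.2(i), the unit sphere of $\mathbb R^m$ contains a submanifold $\Sigma$ diffeomorphic to $\mathbb{RP}^k$. Its normal bundle in that sphere has rank $m-1-k\ge k+1$. By Lemma A.2(ii), this bundle contains a copy $L$ of the tautological line bundle.

Let $R$ be the orthogonal complement of $L$ in the normal bundle of $\Sigma$ in $\mathbb R^m$. It has rank $m-1-k$. Suppose that $G\subset R$ is a subbundle of rank $q-m+1$, and put

$$J=\operatorname{Hom}(G,L),\qquad B(z,y)=z(\operatorname{proj}_Gy).$$

The total space of $R\oplus J$ has dimension $q$. We claim that if it is diffeomorphic to an open subset of $T$, then stably $N_c(a)\ge k+2$, and also $N(a)\geq2$.

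Take $b$ from Lemma 4.3 and, for a small $\varepsilon>0$, put

$$K=\{(t_\sigma,\sigma+\ell,\sigma-\ell):\ \sigma\in\Sigma,\ \ell\in L_\sigma,\ \|\ell\|=\varepsilon\}.$$

Since $L$ is tautological, $K$ is homeomorphic to $\mathbb S^k$, and exchanging the last two entries is the antipodal map $\kappa\mapsto-\kappa$. Since $\ell\perp\sigma$, the points $\sigma\pm\ell$ lie on the sphere of radius $\sqrt{1+\varepsilon^2}$. They do not cover it, because $k<m-1$. So (M1) and (M2) hold.

If $\theta_1,\theta_2\in J_\sigma$ and $H_1\theta_1+H_2\theta_2=0$, then (4.2) gives $\theta_1+\theta_2=0$ and $\ell^\top(\theta_1-\theta_2)y=0$ for all $y\in G_\sigma$. As $\ell$ spans $L_\sigma$, we get $\theta_1=\theta_2=0$. So (M3) holds.

Let $a$ belong to the open set given by Proposition 4.2. Then

$$t(-\kappa)=t(\kappa),\qquad \zeta_1(-\kappa)=\zeta_2(\kappa)\ne\zeta_1(\kappa).$$

For each scenario $u$, the set

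$$K_u=\{\kappa\in K:\ u_{t(\kappa)}=a(t(\kappa))-\alpha\zeta_1(\kappa)\}$$

therefore contains no antipodal pair. By Lemma 4.1, the sets $K_u$ of any family certifying all of $X_{wE}$ cover $K$. In particular, $N(a)\ge2$. If the scenarios are continuous, these sets are closed, and Lemma A.2(iii) shows that there are at least $k+2$ of them. This proves the claim.

It remains to choose $k$ and $G$.

(i) Take $k=0$, and let $G$ be any subspace of $R$ of dimension $q-m+1\le m-1$. Then $R\oplus J\cong\mathbb R^q$.

For (ii) and (iii), note that $2q\ge3m-2$. This implies $2e+1\le m-1$, so (4.3) holds whenever $0\le k\le e$. It also implies $q\ge m$.

(ii) Take $k=\lfloor e/2\rfloor$, and write $\mathbf 1$ for the trivial line bundle. The rank of $R$ exceeds $q-m+1$ by $e-k\ge k$. By Lemma A.2(ii), we may choose $G\cong\mathbf 1\oplus L^{\oplus(q-m)}$. Then $J\cong L\oplus\mathbf 1^{\oplus(q-m)}$. Hence $R\oplus J$ is isomorphic to the normal bundle of $\Sigma$ in $\mathbb R^m\times\mathbb R^{q-m}$. By the tubular neighbourhood theorem, its total space is diffeomorphic to an open subset of $\mathbb R^q$, and so to one of $T$. Finally, $k+2=\lfloor(2m-q)/2\rfloor+1$.

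(iii) Take $k=e$ and $G=R$, whose rank is $m-1-e=q-m+1$. Let $T$ be the unit sphere bundle of $R\oplus J\oplus\mathbf 1$. It contains $R\oplus J$ as an open subset, by fibrewise stereographic projection. Finally, $k+2=2m-q$. □

Combining Theorems 3.3, 4.4 and 4.5 gives the answers to the three questions.

**Corollary 4.6. [Sharp thresholds]** *Under the standing assumptions:*

(i) *for every $T$, one scenario suffices generically if and only if $q\ge2m-1$;*

(ii) *for every $T$, finitely many scenarios suffice generically if and only if $q>3(m-2)/2$;*

(iii) *for $3(m-1)/2<q\le2m-2$, the least number of continuous scenarios that suffices generically for all $q$-dimensional $T$ is $2m-q$. Without continuity, the least number is $2$ for each $T$.*

**Example 4.7.** Take ten objectives and any $n\ge10$. For $q\ge19$, one continuous scenario suffices generically. For $q=18,17,16,15,14$, the optimal generic bounds on $N_c$ over all $T$ are $2,3,4,5,6$. For $q=13$, a finite list of possibly discontinuous scenarios still exists generically. For $q\le12$, an open set of problems admits no countable list.

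**Remark 4.8.** By Lemma 4.1, all solutions used in this section are properly efficient. The lower bounds therefore remain valid if only the efficient, or only the properly efficient, solutions are to be certified.

## Appendix

The first lemma can be found in [3, Section 2.8 and Chapters 9 and 14] and [6, Chapters 3 and 4].

**Lemma A.1.**

(i) *Closures and semialgebraic images of a semialgebraic set do not have larger dimension. The dimension of a finite union is the largest dimension of its members. An infinite semialgebraic set has positive dimension.*

(ii) *Let $Y\subset\mathcal X\times\mathcal Z$ be semialgebraic, with fibres $Y_z$. The sets $\mathcal Z_j=\{z:\dim Y_z=j\}$ are semialgebraic, and $\dim Y=\max_j(j+\dim\mathcal Z_j)$. The finite fibres have bounded cardinality.*

(iii) (Nash–Tognoli) *Every compact smooth manifold without boundary is diffeomorphic to a nonsingular real algebraic set.*

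**Lemma A.2.** *Let $\Sigma$ be a compact smooth $k$-manifold without boundary.*

(i) (Whitney) *$\Sigma$ embeds smoothly in every nonempty manifold of dimension at least $2k+1$.*

(ii) *A vector bundle of rank $r$ over $\Sigma$ is isomorphic to a subbundle of every vector bundle over $\Sigma$ of rank at least $r+k$.*

(iii) (Lusternik–Schnirelmann) *If $\mathbb S^k$ is covered by $k+1$ closed sets, one of them contains an antipodal pair.*

*Proof.* See [12] for (i) and [14, Theorem 2.1.1] for (iii). For (ii), the non-injective linear maps between two fibres form a finite union of submanifolds of codimension at least $k+1$. By transversality, some bundle map avoids them. □

**Lemma A.3.** *Let $t$ be the nondegenerate minimizer of $f\in C^2(T)$. If $f'$ is $C^2$-close to $f$ and $t'$ is a critical point of $f'$ close to $t$, then $t'$ is the nondegenerate minimizer of $f'$. The neighbourhoods can be chosen uniformly for a compact family of pairs $(f,t)$.*

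*Proof.* On a small closed coordinate ball around $t$, the Hessian of $f'$ is positive definite. So $t'$ is the unique minimizer of $f'$ on that ball. Outside the ball, $f$ exceeds $f(t)$ by a fixed positive amount, so $f'$ exceeds $f'(t)$ there. Uniformity follows by taking a finite subcover. □
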